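# On the Exponential Cost of Additive Relaxations of Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Meel and Vardi showed that estimating the model count of an $n$-variable formula within additive tolerance $2^{n/2-2}$ is #P-hard. Their reduction doubles the number of variables. It therefore leaves room for algorithms that are quadratically faster than both enumeration and sampling.

We give a reduction without this loss. Satisfiability of quadratic equations in $v$ variables over $\mathbb F_2$ reduces to one query with $n=v+O(\sqrt v)$ variables and tolerance $2^{n/2}$. Every exponential saving over enumeration at this tolerance then transfers to the #P-complete problem of counting the solutions exactly. Unless that problem can be solved exponentially faster than enumeration in subexponential space, the optimal time exponent for tolerance $2^{\beta n}$ in subexponential space is exactly $\min\{1,2-2\beta\}$. With no restriction on space, an exponent below $1.388(1-\beta)$, for $\beta\ge 1/2$, would improve on Dinur's algorithm for quadratic equations. Earlier reductions support only the exponent $1-\beta$, and we prove a barrier to going further by reductions from formula satisfiability.

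## 1 Introduction

Many inference tasks need a probability only up to an additive error $\eta$. The standard method draws about $\eta^{-2}$ samples and reports their average. This is optimal when the model is a black box (Canetti, Even, and Goldreich 1995). A model counter, however, can inspect its input formula, and one may hope that this helps.

Chakraborty, Meel and Vardi (2019, Theorems 3 and 4) showed that it cannot help enough to give an efficient algorithm. They reduce exact counting on $v$ variables to additive approximation on $n=2v+2$ variables with tolerance $2^{n/2-2}$. Folklore padding extends #P-hardness to much larger tolerances. Both arguments use precision $\eta\approx2^{-v}$ to handle $2^v$ assignments, so they can justify a running time of at most $\eta^{-1}$.

The gap between $\eta^{-1}$ and $\eta^{-2}$ determines whether the relaxation is useful. At tolerance $2^{n/2}$, sampling is no faster than exact enumeration. Yet the known reductions would draw no conclusion from an algorithm with running time $2^{n/2}$.

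We show that precision $\eta\approx2^{-v/2}$ suffices to find out whether any of $2^v$ assignments satisfies a system of quadratic equations. Suppose that tolerance $2^{n/2}$ can be achieved in time $2^{\lambda n}$. Up to subexponential factors, the consequences for quadratic systems are as follows.

| Reduction | Satisfiability | Exact counting | Beats enumeration when |
|---|---|---|---|
| Chakraborty, Meel and Vardi, or padding | $2^{2\lambda v}$ | $2^{2\lambda v}$ | $\lambda<1/2$ |
| Theorem 4 | $2^{\lambda v}$ | $2^{v/(2-\lambda)}$ | $\lambda<1$ |

Our reductions are unconditional and preserve subexponential space. The resulting lower bounds are conditional on the hardness of quadratic systems. They match sampling at every tolerance $2^{\beta n}$ with $\beta\geq1/2$ for algorithms that use subexponential space. For unrestricted algorithms they raise the bound from $\eta^{-1}$ to $\eta^{-1.388}$, which falls short of matching.

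Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 contains the reductions. Section 5 derives the tradeoff between tolerance and time, and explains the obstacle to starting from formula satisfiability. Section 6 concludes.

## 2 Preliminaries

A formula $\varphi$ is built from variables using $\wedge,\vee,\neg$. We write $|\varphi|$ for its size, $n$ for its number of variables, and $\mathsf{Sol}(\varphi)$ for its set of models. Its *density* is $\sigma(\varphi)=|\mathsf{Sol}(\varphi)|/2^n$.

### 2.1 Additive relaxations

Fix a rational $\beta\in[0,1)$.

1. **Probably Additively-Approximate Model Counting** ($\mathsf{PAAMC}_\beta$): Given $\varphi$, output a number that is within $2^{\beta n}$ of $|\mathsf{Sol}(\varphi)|$ with probability at least $2/3$.

Taking medians reduces the failure probability. All our hardness results also apply to the deterministic version, $\mathsf{AAMC}$.

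The tolerance corresponds to error $\eta=2^{-(1-\beta)n}$ in the density. An algorithm has **rate** $c$ if it runs in time $\eta^{-c}|\varphi|^{O(1)}$. It uses **small space** if it uses space $2^{o(n)}|\varphi|^{O(1)}$. Sampling has rate 2 and uses polynomial space.

### 2.2 Quadratic systems

A quadratic polynomial is one of degree at most two. Over $\mathbb F_2$ we identify $x_i^2$ with $x_i$.

2. **Quadratic Equations** ($\mathsf{MQ}$, $\#\mathsf{MQ}$): Given quadratic $Q_1,\dots,Q_m$ in $v$ variables over $\mathbb F_2$, decide whether they have a common zero, or count their common zeros exactly.
3. **Quadratic Interval Constraints** ($\mathsf{QI}_{v,m}$): Given an odd prime $p$, quadratic $Q_1,\dots,Q_m$ in $v$ variables over $\mathbb F_p$, and intervals $I_j\subseteq\{0,\dots,p-1\}$, decide whether some $x$ has $Q_j(x)\in I_j$ for every $j$.

In $\mathsf{MQ}$ and $\#\mathsf{MQ}$ we assume that linearly dependent equations have been removed, so $m\le v^2+1$. Since a clause of width two is a quadratic equation, $\#\mathsf{MQ}$ is #P-complete (Valiant 1979).

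The best worst-case bound we know for $\mathsf{MQ}$ is $O(2^{0.6943v})$ (Dinur 2021). That algorithm, like its predecessors (Lokshtanov et al. 2017; Björklund, Kaski, and Williams 2019), stores exponentially large tables. We know of no exponential saving in subexponential space, even for the decision problem. Our tight bound assumes only that exact counting admits no such saving.

**Hypothesis H.** There is no $\delta>0$ for which a randomized algorithm solves $\#\mathsf{MQ}$ in time $O(2^{(1-\delta)v})$ and space $2^{o(v)}$.

### 2.3 Parallel computation

We use the following published facts. Integer determinants, and matrix ranks and inverses over $\mathbb F_2$, have uniform circuits of polynomial size, fan-in two and polylogarithmic depth (Borodin, Cook, and Pippenger 1983; Berkowitz 1984; Mulmuley 1987). The same holds for the basic arithmetic operations on integers. Each output of a circuit of depth $D$ unfolds into a formula of size $2^{O(D)}$.

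### 2.4 Remark on probabilistic inference

A formula is a Bayesian network with uniform roots and deterministic internal nodes. Our lower bounds on the rate therefore also apply to estimating one marginal of a Bayesian network, even without evidence. They apply to weighted model counting for the same reason.

## 3 Related work

Additive approximations of #P functions were studied by Bordewich et al. (2005). Chakraborty, Meel and Vardi regard their #P-hardness theorem as folklore and point to de Campos, Stamoulis, and Weyland (2017). Adding $n-v$ dummy variables multiplies a count by $2^{n-v}$. This gives #P-hardness at tolerance $2^{n-n^\gamma}$ for every fixed $\gamma>0$; see Rhodes et al. (2024) for a quantum analogue. It also excludes rates below 1 if formula satisfiability requires essentially exhaustive search. We found no earlier reduction from a search or exact counting problem that excludes rate 1.

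Chen et al. (2023) give conditional quantum lower bounds for additive counting, of order at most $\eta^{-1}$. Dalzell et al. (2020) conjecture fine-grained hardness at the scale $2^{n/2}$ directly, for cubic polynomials.

Recent manuscripts (OpenAI 2026; Anthropic 2026) announce that models of bounded-width CNF formulas can be counted in subexponential time. For 3-CNF formulas with $s$ variables and $O(s)$ clauses, the announced bound is $2^{O(s/\sqrt{\log s})}$; see Meichanetzidis et al. (2026). We use neither these results nor the Exponential Time Hypothesis. Applying that bound to a direct encoding of a dense quadratic system does not beat enumeration.

Several of our ingredients are known.

- Woods (1998) used character sums to give refutations of length $2^{v/2}v^{O(1)}$ for unsatisfiable quadratic systems. Our passage from decision to exact counting is in the spirit of these refutations.
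- Williams (2018) counted solutions using linear combinations of the equations.
- Detecting a nonempty set with four-wise independent signs follows Alon, Matias, and Szegedy (1999), and pairwise independent sampling follows Chor and Goldreich (1989).
- The sign rule in Lemma 2 is the classical formula for the Arf invariant (Levine 1966).

The new step is to twist all the character sums by one random quadratic polynomial. For an arbitrary system, this bounds almost all of them by $2^{v/2+O(\sqrt v)}$ while their average remains an integer that detects solutions.

## 4 Hardness of Additive Relaxations

We first show that an additive counter can average any function given by small formulas. We then apply this to quadratic character sums.

### 4.1 Averages and character sums

**Lemma 1.** *Fix $\beta\in[1/2,1)$. Let $f:\{0,1\}^m\to\mathbb Z$ satisfy $|f|<2^b$, and let each bit of $f+2^b$ be given by a formula of size at most $s$. In randomized time polynomial in $s,m,b$, one can construct a formula $\varphi$ with*
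$$n=\lceil (b+9)/(1-\beta)\rceil$$
*variables that has the following property with probability at least $1-2^{-10}$. Every $N$ within $2^{\beta n}$ of $|\mathsf{Sol}(\varphi)|$ satisfies*
$$\left|2^{b+1-n}N-2^b-\mathsf E_r[f(r)]\right|\le 1/8.$$

*Proof.* Let $y$ be a $(b+1)$-bit integer, and let $\psi(r,y)$ express $y<f(r)+2^b$. This formula has size $s\,b^{O(1)}$ and density $(\mathsf E[f]+2^b)/2^{b+1}$.

Choose a uniformly random affine map $T:\mathbb F_2^n\to\mathbb F_2^{m+b+1}$ and put $\varphi(z)=\psi(T(z))$. Each coordinate of $T$ has a formula of size $O(n^2)$. Conjoin the clauses $z_i\vee\neg z_i$ so that all $n$ variables occur.

The points $T(z)$ are uniform and pairwise independent. Hence $\sigma(\varphi)$ has mean $\sigma(\psi)$ and variance at most $2^{-n-2}$. Since $\beta\ge1/2$, we have $n\ge2b+18$. By Chebyshev's inequality, $|\sigma(\varphi)-\sigma(\psi)|\le2^{-b-5}$ with probability at least $1-2^{-10}$.

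Also $|2^{-n}N-\sigma(\varphi)|\le2^{-(1-\beta)n}\le2^{-b-9}$. After multiplication by $2^{b+1}$, the two errors sum to less than $1/8$. □

Since $(1-\beta)n\le b+10$, an algorithm of rate $c$ answers this query in time $2^{cb}(s+m+b)^{O(1)}$. The cost is thus governed by the range of $f$.

For a quadratic $q$ in $v$ variables over $\mathbb F_2$, define
$$G(q)=\sum_{x\in\mathbb F_2^v}(-1)^{q(x)}.$$
Write $q(x)=q(0)+x^{\mathsf T}Ux$, where $U$ is an upper triangular 0/1 matrix with the linear terms on its diagonal. Put $B=U+U^{\mathsf T}\bmod2$ and $\kappa(q)=\dim\ker B$.

**Lemma 2.**

*(a) $G(q)\in\{0,\pm2^{(v+\kappa(q))/2}\}$.*

*(b) $G(q)$ is computable from the coefficients of $q$ by uniform circuits of polynomial size and polylogarithmic depth.*

*(c) For uniformly random $q$, $\mathsf{Pr}[\kappa(q)\ge t]\le4\cdot2^{-t(t-1)/2}$.*

*Proof.* Let $J$ index the lexicographically first row basis of $B$. By symmetry, the columns indexed by $J$ span all columns. Hence $B_{JJ}$ is invertible and $\mathbb F_2^v=\mathbb F_2^J\oplus\ker B$. A basis of the kernel is given by $w_i=e_i+B_{JJ}^{-1}B_{Ji}$ for $i\notin J$, where the second term is supported on $J$.

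Let $q_0=q+q(0)$. For $w\in\ker B$ we have $q_0(x+w)=q_0(x)+q_0(w)$. Thus $G(q)=0$ if some $q_0(w_i)=1$. Otherwise
$$G(q)=(-1)^{q(0)}2^{\kappa(q)}S,\qquad S=\sum_{x\in\{0,1\}^J}(-1)^{x^{\mathsf T}Mx/2},$$
where $M$ is the integer matrix $(U+U^{\mathsf T})_{JJ}$. This matrix has even diagonal and odd determinant.

Put $\epsilon(d)=1$ for $d\equiv\pm1\pmod8$ and $\epsilon(d)=-1$ for $d\equiv\pm3\pmod8$. We claim that
$$S=\epsilon(\det M)\,2^{|J|/2}.\tag{1}$$
We prove this by induction on $|J|$, allowing entries that are rationals with odd denominator. The case $J=\emptyset$ is trivial. Otherwise $M$ has a principal block
$$\begin{pmatrix}2a&u\\u&2a'\end{pmatrix}$$
with $u$ odd. This block is invertible over our ring, so a change of variables of determinant 1 splits it off. The change is a bijection modulo 2, and the remaining block again has even diagonal and odd determinant.

The displayed block contributes the factor $2(-1)^{aa'}$ to $S$. Its determinant $4aa'-u^2$ is $-1$ modulo 8 if $aa'$ is even, and $3$ modulo 8 otherwise. As $\epsilon$ is multiplicative, (1) follows. This proves (a).

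For (b), find $J$ by computing in parallel the ranks of all initial sets of rows. It remains to compute one inverse, the values $q_0(w_i)$ and one integer determinant. The matrices can be kept at size $v\times v$ by filling the positions outside $J\times J$ with those of the identity matrix. Section 2.3 now applies.

For (c), note that $B$ is a uniformly random alternating matrix. A fixed $t$-dimensional subspace lies in its kernel with probability
$$2^{\binom{v-t}2-\binom v2}=2^{-t(v-t)-t(t-1)/2}.$$
There are fewer than $4\cdot2^{t(v-t)}$ such subspaces, and a union bound finishes the proof. □

### 4.2 Hardness from quadratic equations

We can now give the main reduction. At $\beta=1/2$ it increases the number of variables only from $v$ to $v+O(\sqrt v)$.

**Theorem 3.** *Fix $\beta\in[1/2,1)$. There is a randomized procedure, running in time $2^{(\log v)^{O(1)}}$, that maps an instance of $\mathsf{MQ}$ in $v$ variables to one formula $\varphi$ with*
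$$n=\frac{v}{2(1-\beta)}+O(\sqrt v)$$
*variables. Given any number within $2^{\beta n}$ of $|\mathsf{Sol}(\varphi)|$, the procedure accepts with probability at least $0.3$ if the instance is satisfiable, and at most $0.01$ otherwise.*

*Proof.* Let $Z$ be the set of common zeros of $Q_1,\dots,Q_m$. Choose a uniformly random quadratic polynomial $h$, and consider the integer
$$W=\sum_{x\in Z}(-1)^{h(x)}.$$

We first show that $W$ detects solutions. Clearly $W=0$ if $Z$ is empty.

The values of $h$ are four-wise independent. To see this, it suffices to find a quadratic that is 1 at a given point and 0 at any three others. Translate the given point to the origin, and call the others $x,y,z$. Since $x$ and $y$ are distinct and nonzero, some linear form $\ell$ has $\ell(x)=\ell(y)=1$. Choose a linear form $\ell'$ with $\ell'(z)=1$. Then $(1+\ell)(1+\ell')$ is the required polynomial.

It follows that $\mathsf E[W^2]=|Z|$ and $\mathsf E[W^4]\le3|Z|^2$. If $Z$ is nonempty, the Cauchy–Schwarz inequality gives
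$$\mathsf{Pr}[W\ne0]\ge \frac{\mathsf E[W^2]^2}{\mathsf E[W^4]}\ge\frac13.\tag{2}$$

Next, we write $W$ as an average. For $r\in\{0,1\}^m$, put $q_r=h+\sum_jr_jQ_j$. The average of $(-1)^{\sum_jr_jQ_j(x)}$ over $r$ is the indicator of $x\in Z$. Therefore
$$W=\mathsf E_r[G(q_r)].\tag{3}$$

We now truncate the terms of this average. Let $t=O(\sqrt v)$ be the least positive integer with $t(t-1)/2\ge v+13$, and put $b=\lceil(v+t)/2\rceil$. Define
$$f(r)=\begin{cases}G(q_r)&\text{if }|G(q_r)|<2^b,\\0&\text{otherwise.}\end{cases}$$
For each fixed $r$, the polynomial $q_r$ is uniformly random, whatever the input system is. By Lemma 2(a) and (c), $f(r)\ne G(q_r)$ with probability at most $2^{-v-11}$. Since $|G(q_r)|\le2^v$ always, (3) gives
$$\mathsf E_h\big|W-\mathsf E_r[f(r)]\big|\le2^{-11}.$$
By Markov's inequality, $|W-\mathsf E_r[f(r)]|\le1/8$ with probability at least $1-2^{-8}$.

Once $h$ is fixed, the coefficients of $q_r$ are affine functions of $r$. By Lemma 2(b), the bits of $f+2^b$ have formulas that can be constructed in time $2^{(\log v)^{O(1)}}$. Apply Lemma 1 to obtain $\varphi$, which has the stated number of variables.

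Except with probability $2^{-8}+2^{-10}<0.01$, every valid estimate of $|\mathsf{Sol}(\varphi)|$ yields a number within $1/4$ of $W$. Round this number to the nearest integer, and accept if the result is nonzero. The theorem follows from (2). □

The signs in $W$ hide the number of solutions. The next theorem recovers that number while retaining an exponential saving for every rate below 2.

**Theorem 4.** *Suppose that $\mathsf{PAAMC}_\beta$ has an algorithm of rate $c\in(0,2]$ for some $\beta\in[1/2,1)$. Then there are bounded-error randomized algorithms that solve*

*(a) $\mathsf{MQ}$ in time $2^{cv/2+O(\sqrt v)}$, and*

*(b) $\#\mathsf{MQ}$ in time $2^{2v/(4-c)+O(\sqrt v)}$.*

*If the given algorithm uses small space, both algorithms use space $2^{o(v)}$.*

*Proof.* Reduce the failure probability of the given algorithm to $0.01$. Part (a) follows by repeating the procedure of Theorem 3 and comparing the fraction of acceptances with $0.15$. With $O(v)$ repetitions, the error is at most $2^{-3v}$.

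For (b), put $d=\lceil2v/(4-c)\rceil\le v$. Choose independent, uniformly random linear combinations $P_1,\dots,P_d$ of the $Q_j$, and let $Z'\supseteq Z$ be their set of common zeros. As in (3),
$$|Z'|=2^{-d}\sum_{r\in\{0,1\}^d}G\Big(\sum_ir_iP_i\Big).$$
By Lemma 2(b), we can compute $|Z'|$ exactly in time $2^dv^{O(1)}$ and polynomial space.

It remains to count $Z'\setminus Z$. Each point outside $Z$ lies in $Z'$ with probability $2^{-d}$. Thus $|Z'\setminus Z|\le10\cdot2^{v-d}$ with probability at least $0.9$. Moreover, $Z'\setminus Z$ is the disjoint union, over $j\le m$, of the solution sets of the quadratic systems
$$P_1=\dots=P_d=0,\qquad Q_1=\dots=Q_{j-1}=0,\qquad Q_j=1.$$

For each $j$ and each assignment to the first $v-d$ variables, count the solutions by depth-first search over the other $d$ variables. Use (a) to discard unsatisfiable branches. A search that finds $K$ solutions makes at most $1+2dK$ calls. Stop if the total number of calls exceeds $(m+20d)2^{v-d}$.

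For large $v$, all calls are correct with probability at least $0.9$, by a union bound. So with probability at least $0.8$ the search finishes, and subtracting its result from $|Z'|$ gives $|Z|$.

Every call has at most $d$ variables. The total time is therefore
$$\big(2^d+2^{v-d+cd/2}\big)\,2^{O(\sqrt v)}=2^{2v/(4-c)+O(\sqrt v)}.$$
Outside the calls, the algorithm stores only the equations, a search path and counters. Each counting query has $O(v)$ variables and size $2^{(\log v)^{O(1)}}$. This proves the space bound. □

### 4.3 Hardness from interval constraints

The exponent $0.6943$ comes from the polynomial method, for which we know no counterpart when equations are replaced by interval constraints over large prime fields. Our reduction does extend to that setting. It thus gives a second source of hardness for algorithms with unrestricted space.

**Theorem 5.** *Under the assumption of Theorem 4, there is a constant $C$ such that, for all fixed $v$ and $m$, the problem $\mathsf{QI}_{v,m}$ has a randomized algorithm with running time $O(p^{cv/2+C\sqrt v})$.*

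*Proof.* We may assume that $p$ is large in terms of $v$ and $m$. Put $\omega=e^{2\pi i/p}$ and $G(q)=\sum_x\omega^{q(x)}$. Write $q(x)=x^{\mathsf T}Ax+u^{\mathsf T}x+q(0)$ with $A$ symmetric. Let $J$ index a row basis of $A$, and put $\kappa=v-|J|$.

Split off $\ker A$ as in Lemma 2. Then $G(q)=0$ unless $u$ is orthogonal to $\ker A$. In that case, completing the square and diagonalizing gives
$$G(q)=p^\kappa g^{|J|}\Big(\frac{\det A_{JJ}}p\Big)\,\omega^{\,q(0)-u_J^{\mathsf T}A_{JJ}^{-1}u_J/4},\tag{4}$$
where the bracket is the Legendre symbol and $g=\sum_y\omega^{y^2}$ has modulus $\sqrt p$. Hence $|G(q)|\le p^{(v+\kappa)/2}$. For uniformly random $q$, the union bound of Lemma 2(c), applied to symmetric matrices, gives $\mathsf{Pr}[\kappa\ge t]\le4p^{-t(t+1)/2}$.

Let $Z$ be the solution set, and put $W=\sum_{x\in Z}\omega^{h(x)}$ for a uniformly random quadratic $h$. The expression $h(x)+h(y)-h(z)-h(w)$ is uniform unless it vanishes for all $h$. Vanishing for linear $h$ forces $x+y=z+w$. Vanishing for quadratic $h$ then forces $x-y=\pm(z-w)$, so $\{x,y\}=\{z,w\}$. Thus $\mathsf E|W|^2=|Z|$ and $\mathsf E|W|^4\le2|Z|^2$. If $Z$ is nonempty, the Paley–Zygmund inequality gives $|W|^2\ge1/2$ with probability at least $1/8$. It therefore suffices to estimate $W$ within $1/4$ with probability $1-o(1)$.

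Expand the indicator of $I_j$ as $\sum_{|r|<p/2}a_j(r)\omega^{ry}$. Then $|a_j(0)|\le1$, and summing a geometric series gives $|a_j(r)|\le1/(2|r|)$ for $r\ne0$. Extend $a_j$ by zero, and cover its support by $L=O(\log p)$ disjoint blocks of integers, of the forms $\{0\}$ and $\pm[2^k,2^{k+1})$. We obtain
$$W=\sum_{R_1,\dots,R_m}\ \mathsf E_{r\in R_1\times\dots\times R_m}\Big[\Big(\prod_j|R_j|\,a_j(r_j)\Big)\,G\Big(h+\sum_jr_jQ_j\Big)\Big].$$
This is a sum of $L^m$ averages, and each product of weights has modulus at most 1.

Choose $t=O(\sqrt v)$ with $t(t+1)/2\ge v+1$, and replace $G$ by zero when $\kappa\ge t$. The expected absolute change in the sum is at most $4L^m/p=o(1)$. Each integrand is now bounded by $p^{(v+t)/2}$.

Multiply each integrand by $100L^m$, and approximate its real and imaginary parts by integers, with error at most 1. Estimate the resulting $2L^m$ averages by Lemma 1, taking medians of $O(\log p)$ repetitions. After rescaling, the total error is below $1/4$ with probability $1-o(1)$.

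It remains to bound the formula size. By (4) and Cramer's rule, an integrand needs $O_{v,m}(1)$ arithmetic operations and comparisons on numbers of $O_{v,m}(\log p)$ bits. These have total depth $o(\log p)$. It also needs two rounds of lookups in tables with $O(p)$ entries. The first supplies the weights and the inverse and Legendre symbol of $\det A_{JJ}$, and the second supplies the power of $\omega$. Each round has depth $O(\log p)$, with an absolute constant.

The formulas therefore have size $p^{O(1)}$, with exponent independent of $v$ and $m$, and can be constructed in that time. The total running time is $p^{c(v+t)/2+O(1)}$. □

## 5 The Tradeoff Between Tolerance and Time

We now collect the consequences for additive counting. Part (a) below shows that the single tolerance $2^{n/2}$ determines the cost of all larger tolerances $2^{\beta n}$. Part (c) identifies it as the point where the relaxation begins to save time.

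**Theorem 6.**

*(a) The set of rates achievable for $\mathsf{PAAMC}_\beta$ is the same for all $\beta\in[1/2,1)$. This also holds for algorithms that use small space.*

*(b) Let $\beta\in[1/2,1)$. If $\mathsf{PAAMC}_\beta$ can be solved in time $2^{\lambda n}|\varphi|^{O(1)}$ with $\lambda<1.388(1-\beta)$, then $\mathsf{MQ}$ can be solved in randomized time $O(2^{0.694v})$.*

*(c) Assume Hypothesis H, and let $\beta\in[0,1)$. Then $\mathsf{PAAMC}_\beta$ can be solved in time $2^{\lambda n}|\varphi|^{O(1)}$ and small space if and only if*
$$\lambda\ge\min\{1,\,2-2\beta\}.$$

*Proof.* For (a), suppose that rate $c$ is achievable at $\beta$, and let $\varphi'$ be an instance of $\mathsf{PAAMC}_{\beta'}$ with $n'$ variables. Put $\ell=\lceil(1-\beta')n'\rceil$, and apply Lemma 1 to $f=2^\ell\varphi'$ with $b=\ell+1$. This estimates $\sigma(\varphi')$ within $2^{-\ell}$ in time $2^{c\ell}|\varphi'|^{O(1)}$. The query has $O(n')$ variables, so small space is preserved.

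Part (b) is Theorem 4(a) with $c<1.388$.

The upper bound in (c) is the better of enumeration and sampling. For the lower bound, an exponent $\lambda<\min\{1,2-2\beta\}$ gives a rate below 2 at $\max\{\beta,1/2\}$. By Theorem 4(b), this contradicts Hypothesis H. □

### 5.1 A barrier for reductions from satisfiability

One would prefer to assume only that formula satisfiability requires exhaustive search. We show that a reduction from it that excludes rate 1 would also give short refutations of unsatisfiable formulas. This type of barrier is due to Carmosino et al. (2016). The proof combines the powering trick of Stockmeyer (1983), the protocol of Goldwasser and Sipser (1986), and randomly shifted rounding as in Saks and Zhou (1999).

**Theorem 7.** *Let $R$ be a randomized algorithm that decides a problem on a set of $s$-bit inputs by requesting estimates of densities $\sigma(\varphi_i)$ within errors $\eta_i\le1$, where $|\varphi_i|\le s$. Suppose that, with every valid oracle, $R$ is correct with probability at least $0.9$, runs in time at most $T$, and satisfies $\sum_i1/\eta_i\le T$. Then, on these inputs, the problem and its complement have nondeterministic algorithms with time and advice length $T(s\log T)^{O(1)}$.*

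*Proof.* At the cost of doubling the sum, assume that each $\eta_i$ is a power of two. Assume also that no query is repeated. Put $w=s+\lceil\log_2T\rceil+1$, so that all densities and errors are multiples of $2^{-w}$.

For each query $(\varphi,\eta)$, choose an independent, uniformly random odd multiple $u$ of $2^{-w-1}$ in $(0,\eta)$. Answer with the unique $a\in u+\eta\mathbb Z$ such that
$$a<\sigma(\varphi)<a+\eta.\tag{5}$$
Let $\Delta$ be the distance from $\sigma(\varphi)$ to this grid. It takes each value $(j+\frac12)2^{-w}$ with probability at most $2^{1-w}/\eta$. A harmonic sum gives $\mathsf E[1/\Delta]=O(w/\eta)$, conditionally on the run so far.

By Markov's inequality, with probability at least $0.8$ a run is correct and has $\sum_i1/\Delta_i=O(wT)$. Call such a run *good*. By Chernoff and union bounds, we can fix the coins and offsets of $O(s)$ runs so that more than half are good on every input. Include them in the advice.

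We next need a nondeterministic test that accepts if $\sigma(\varphi)\ge a+1/k$ and rejects if $\sigma(\varphi)\le a$. Only the case $0<a<1$ needs an argument. The conjunction of $3k$ disjoint copies of $\varphi$ has density at least $8a^{3k}$ in the first case and at most $a^{3k}$ in the second. The Goldwasser–Sipser protocol separates these cases with constant advantage, by asking for a model with a prescribed pairwise independent hash value. With Toeplitz hashing and fast convolution, verification takes time $k\,w^{O(1)}$ for $k\le2^{w+2}$.

There are $2^{w^{O(1)}}$ relevant pairs $(\varphi,a)$. After $w^{O(1)}$ repetitions, one choice of hash functions is therefore correct for all of them. Include such a choice in the advice for each power of two $k=O(wT)$.

The nondeterministic algorithm selects more than half of the fixed runs and replays them. It guesses each answer $a$ on the appropriate grid, and verifies (5) by testing $\varphi$ and $\neg\varphi$ with a guessed $k$. It accepts if all the selected runs give the desired verdict within the time bound.

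Good runs can be replayed with $k\le2/\Delta$ at each query, which proves completeness. By uniqueness in (5), every verified run is genuine. Every majority contains a good run, which proves soundness. □

Suppose that a reduction from satisfiability of polynomial-size formulas in $v$ variables, with queries of size $2^{o(v)}$, turned rate 1 into time $2^{(1-\delta)v}$. Theorem 7 would give nonuniform refutations, verifiable in time $2^{(1-\delta)v+o(v)}$, for all such unsatisfiable formulas. We know of no such refutations. The same obstacle applies to reductions from exact model counting. Quadratic systems escape it because they do have refutations of length about $2^{v/2}$ (Woods 1998).

## 6 Concluding Remarks

The quadratic loss in earlier reductions to additive counting can be removed when the starting point is a system of quadratic equations. Under Hypothesis H, tolerances up to $2^{n/2}$ give no exponential saving in small space, and sampling has the optimal exponent beyond that point.

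Three limitations remain.

- For unrestricted space, there is a gap between the rates $1.388$ and $2$. Theorem 5 narrows it to the extent that interval constraints resist exhaustive search, but that problem has been studied much less.
- Our queries are general formulas of quasipolynomial size, or circuits of polynomial size. We do not obtain the same bounds for CNF formulas.
- Our lower bounds concern algorithms without an NP oracle. With such an oracle, Stockmeyer's powering method achieves rate 1.
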